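\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[top=2cm,bottom=2cm,right=2cm,left=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\Vn}{\mathbf{V}_n}
\newcommand{\Bn}{\mathbf{B}_n}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathbf{KL}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{A short proof of the minimax prediction bounds\\ in the Functional Autoregressive Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mas and Roche recently bounded the mean square prediction error of the ridge estimator in the Functional Autoregressive Model (FAR) and gave a matching minimax lower bound. This paper gives short proofs of both bounds. The upper bound rests on one approximation, which keeps only the most recent innovations of each observation. It separates the point where the error is measured from most of the sample, and it splits the sample into independent blocks on which Markov's inequality is enough. The resulting bound is stronger than the original: four moments suffice for every decay exponent of the eigenvalues, no left-regularity is needed, and the leading constant tends to one. The lower bound is reduced to a finite-dimensional Gaussian computation. Two of the original statements need a correction, which we make and justify by examples.
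\end{abstract}

\section{Introduction}

Functional time series analysis deals with curves that are observed one after another and depend on their past. Its basic model, for which Bosq's monograph \cite{Bosq} is the standard reference, is the autoregression
\[
X_k=\rho(X_{k-1})+\varepsilon_k,\qquad k\in\mathbb Z,
\]
in a Hilbert space. Estimating the operator $\rho$ means inverting a compact covariance operator, so some regularization is necessary.

Convergence rates for ridge (Tikhonov) estimators of $\rho$ are given in \cite{CP,Zhao}. Minimax rates are obtained in \cite{DV} for isotropic Gaussian fields on the sphere, where $\rho$ is diagonal in a known basis. High-probability bounds for uniformly ergodic Markov chains appear in \cite{KVR}. For independent data, \cite{MoR} gives a short analysis of the expected ridge risk. It relies on exchangeability, which an autoregression lacks.

The closest work is that of Mas and Roche \cite{MR}, whose results we reprove. They bound $\E\|(\widehat\rho_n-\rho)X_{n+1}\|^2$ by a variance and a bias term (their Theorem 14), deduce a rate (Theorem 16), and match it from below (Theorem 10). We know of no other proof. The upper bound has two difficulties. First, $X_{n+1}$ depends on the whole sample. This is treated in \cite{MR} by a term-by-term expansion of mixed moments (Lemmas 27--29). Second, the inverse of the empirical covariance must be controlled in expectation. This is treated through a Lyapunov equation, the Burkholder--Rosenthal inequality, a bootstrap on the inverse and estimates on unbounded operators (Propositions 31, 33 and 37).

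Here both difficulties are met by truncating the moving average representation of $X_k$ after $\ell$ terms. The truncated $X_{n+1}$ is independent of all but the last few observations, and these hardly affect the estimator. The truncation also makes well separated blocks of the sample independent. The empirical covariance needs only a \emph{lower} bound, so bad blocks may simply be discarded. Nothing is used beyond the inequalities of Markov, H\"older, Minkowski and Jensen. For the lower bound, the chain rule for the Kullback--Leibler divergence replaces the variant of the Feldman--H\'ajek theorem developed in \cite{MR}.

The individual devices are known. The truncation is the $m$-dependent approximation used for functional data in \cite{HK}. Setting aside the last observations to study prediction on the same trajectory is done for scalar series by Ing and Wei \cite{IW}. That lower bounds on empirical covariances need few moments is the theme of \cite{KM,Ol}, and the use of a majority of good blocks follows \cite{Me}. Leaving gaps between blocks goes back to Bernstein. From \cite{MR} we keep the normalization of the error, its split into a main and a residual term, and the rank-one test operators, to which we apply Assouad's argument \cite{Ts}.

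Sections 2 and 3 fix the notation, the model and the assumptions. Section 4 states the lower bound and then the upper bound, and compares them with \cite{MR}. The two corrections are in Remarks \ref{rem-low} and \ref{rem-minimax}. Section 5 concludes. The proofs occupy Section 6 and the Appendix, and use no result of \cite{MR}.

\section{Functional framework}

\subsection{Hilbert spaces and operators}

Throughout, $\HH$ is a real separable Hilbert space and $(x\otimes y)h=\langle y,h\rangle x$. The operator norm is $\|\cdot\|_\infty$. The Hilbert--Schmidt operators form a Hilbert space $\mathcal S_2$ with norm $\|\cdot\|_2$, in which $\|x\otimes y\|_2=\|x\|\|y\|$ and $\|AB\|_2\le\|A\|_2\|B\|_\infty$. For self-adjoint operators, $A\preceq B$ means that $B-A$ is non-negative.

\subsection{Functional data}

For a random element $\zeta$ of $\HH$ or $\mathcal S_2$ we write $\|\zeta\|_{L^q}=(\E\|\zeta\|^q)^{1/q}$, operators being measured in $\|\cdot\|_2$. If $\zeta\in\HH$ is centered with covariance $\Sigma=\E(\zeta\otimes\zeta)$ and $A$ is fixed, then $\E\|A\zeta\|^2=\tr(A\Sigma A^*)$.

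Besides the chain rule, the lower bound uses two textbook facts on the Kullback--Leibler divergence. The first is Pinsker's inequality $\sup_B|P(B)-Q(B)|\le(\KL(P\|Q)/2)^{1/2}$ \cite[Lemma 2.5]{Ts}. The second is that, for $P=\mathcal N(0,\Sigma)$ and $Q=\mathcal N(0,\Sigma')$ with positive definite matrices $\Sigma,\Sigma'$,
\begin{equation}\label{KL}
\KL(P\|Q)+\KL(Q\|P)=\tfrac12\tr\big[\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\big].
\end{equation}

\section{Model}

\subsection{Estimation procedure}

The innovations $\varepsilon_k$ are i.i.d.\ and centered, with covariance $C_\varepsilon$ and $\sigma_\varepsilon^2=\E\|\varepsilon_1\|^2<\infty$. For $\|\rho\|_\infty<1$ the stationary solution is $X_k=\sum_{j\ge0}\rho^j\varepsilon_{k-j}$. Its covariance $C$ is the unique solution of
\begin{equation}\label{cov}
C=\rho C\rho^*+C_\varepsilon .
\end{equation}
As in \cite{MR}, $C$ is fixed and injective. It has an orthonormal eigenbasis $(e_k)$ with eigenvalues $1\ge\lambda_1\ge\lambda_2\ge\dots>0$. For $\alpha>0$ the ridge estimator is
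\[
\widehat\rho_n=D_n(C_n+\alpha\II)^{-1},\qquad
C_n=\frac1n\sum_{k=1}^{n-1}X_k\otimes X_k,\qquad
D_n=\frac1n\sum_{k=1}^{n-1}X_{k+1}\otimes X_k .
\]

\subsection{Assumptions}

\paragraph{Regularity of the autocorrelation operator.}
Let $\tau$ be positive and non-decreasing. Write $\rho\in\mathbf S(\tau)$ when
\begin{equation}\label{Stau}
\sum_{k\le N}\frac{\|\rho e_k\|^2}{\lambda_k}\le\tau(N)
\quad\text{and}\quad
\frac1{\lambda_N}\sum_{k>N}\|\rho e_k\|^2\le\tau(N)
\qquad\text{for all }N\ge1 .
\end{equation}
Taking $N=1$ gives $\|\rho\|_2^2\le2\lambda_1\tau(1)$. Fix $a_1\in[1/2,1)$. The first assumption is
\[
\mathbf A_1:\qquad \|\rho\|_\infty\le a_1,\qquad \|C_\varepsilon^{-1/2}\rho\|_\infty<\infty,\qquad \rho\in\mathbf S(\tau).
\]
The middle condition is called left-regularity. Our upper bounds do not use it.

\paragraph{Moments.}
For an integer $\mathbf s\ge2$,
\[
\mathbf A_2(\mathbf s):\qquad \E\langle X_1,e_k\rangle^{2\mathbf s}\le\xi_{\mathbf s}\lambda_k^{\mathbf s}\quad\text{for all }k.
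\]
Only $\mathbf A_2(2)$ is needed. It follows from $\mathbf A_2(\mathbf s)$ with $\xi_2=\xi_{\mathbf s}^{2/\mathbf s}\ge1$.

\paragraph{Smoothness of the data.}
For a fixed $\eta>0$,
\[
\mathbf A_3:\qquad (k^{1+\eta}\lambda_k)_{k\ge1}\text{ is non-increasing}.
\]
In \cite{MR} this assumption has a second half, which our upper bounds do not use either: for an exponent $\beta>0$,
\begin{equation}\label{mono}
(k^{1+\beta}\|\rho e_k\|^2)_{k\ge1}\text{ is non-increasing}.
\end{equation}

\section{Main results}

Let $\mathfrak M_{\mathbf s}$ be the set of models with covariance $C$ that satisfy $\mathbf A_1$, $\mathbf A_2(\mathbf s)$ and $\mathbf A_3$. Let $\mathfrak M_G$ be the set of Gaussian models with covariance $C$ that satisfy $\mathbf A_1$ and $\mathbf A_3$, so that $\mathfrak M_G\subset\mathfrak M_2$ when $\xi_2\ge3$. Let $\mathfrak M_G^\beta$ be the subset of $\mathfrak M_G$ on which (\ref{mono}) holds. As in \cite{MR}, the rate is $m^*/n$, where
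\[
m^*=\max\big\{m\ge1:\ m/n\le\lambda_m^2\tau(m)\big\}
\]
is assumed to exist.

\subsection{Lower bound}

\begin{theorem}\label{th-low}
Assume $\mathbf A_3$ and $m^*\le n\lambda_{m^*}$. Every estimator $\widehat\rho$ based on $X_0,\dots,X_n$ satisfies
\[
\sup_{\mathfrak M}\E\|(\widehat\rho-\rho)X_{n+1}\|^2\ge\frac{3t}{16}\,\lambda_1\frac{m^*}{n}
\]
in each of the following cases.
\begin{itemize}
\item[(i)] The sequence $\lambda_N\tau(N)$ is non-increasing, $\mathfrak M=\mathfrak M_G$ and $t=1/32$.
\item[(ii)] The sequence $N^\beta\lambda_N\tau(N)$ is non-increasing with $0<\beta\le\eta$, $\mathfrak M=\mathfrak M_G^\beta$ and $t=\min\{\frac1{32},\beta,\frac1{64\tau(1)}\}$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem-low}
Theorem 10 of \cite{MR} is printed without such a condition on $\tau$, and its proof checks (\ref{Stau}) only at $N=m^*$. Some condition is necessary, as Section \ref{sec-ex} shows. The one in (i) is natural: for every $\rho$, the sum of the two left-hand sides of (\ref{Stau}), multiplied by $\lambda_N$, is non-increasing in $N$. The test operators of \cite{MR} do not satisfy (\ref{mono}), so the argument given there concerns the class in (i). Part (ii) treats the smaller class.
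\end{remark}

\subsection{Upper bound}

The effective dimension, the variance term and the bias term are
\[
d=\sum_{p\ge1}\frac{\lambda_p}{\lambda_p+\alpha},\qquad
\Vn=\frac{\sigma_\varepsilon^2d}{n},\qquad
\Bn=\alpha^2\sum_{p\ge1}\frac{\|\rho e_p\|^2}{\lambda_p+\alpha}.
\]
The two theorems below follow from one explicit inequality, which involves neither $\tau$ nor $\eta$.

\begin{proposition}\label{prop-main}
Assume $\rho\in\mathcal S_2$, $\|\rho\|_\infty\le a_1$, $\mathbf A_2(2)$ and $0<\alpha\le\lambda_1$. Put $M=n+\lambda_1/\alpha$ and $\mu=5\sqrt{\xi_2/(1-a_1^2)}$. If an integer $\ell\ge8$ satisfies
\begin{equation}\label{ell}
\xi_2d^2\ell^8\le n\qquad\text{and}\qquad a_1^\ell\le M^{-6},
\end{equation}
then
\[
\E\|(\widehat\rho_n-\rho)X_{n+1}\|^2\le\Big(1+\frac{2\mu}{\ell}\Big)^2(\Vn+\Bn).
\]
\end{proposition}

\begin{theorem}\label{th-up}
Let $c_0\ge1$, $\lambda_{m+1}\le\alpha\le\lambda_m$ and $m\le c_0n\alpha$. For every model in $\mathfrak M_{\mathbf s}$, $\mathbf s\ge2$,
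\[
\E\|(\widehat\rho_n-\rho)X_{n+1}\|^2\le\Big(4+\frac Kn\Big)(\Vn+\Bn)\le4\Vn+4\Bn+\frac{K'}n .
\]
The constants are given in the proof. The first depends only on $a_1,\xi_2,\eta,c_0$, and the second also on $\tau(1)$.
\end{theorem}

\begin{remark}
For $\alpha=\lambda_m$ and $c_0=1$ this contains Theorem 14 of \cite{MR}, whose bound is
\[
(8+4a_3'^2)\Vn+12\Bn+\mathcal R'_n/n+\mathcal R''_{\mathbf s}(\Vn+\Bn)\,m\,(m^2/n)^{(\mathbf s-2)/3},
\]
with $a_3'=\|C^{-1/2}C_\varepsilon^{1/2}\|_\infty$ and with constants that involve at least fourth moments. The last term is absent from Theorem \ref{th-up}. Taking $\ell=\lceil\log^2n\rceil$ in its proof replaces the factor $4$ by $1+o(1)$ as $n\to\infty$.
\end{remark}

\begin{theorem}\label{th-minimax}
Let $\mathbf s\ge2$, $\eta>0$, $c_0\ge1$ and $m^*\le c_0n\lambda_{m^*}$. Take for $\alpha$ either
\[
\alpha^*=\lambda_{m^*}\qquad\text{or}\qquad\alpha^\circ=\max\{\lambda_{m^*+1},\,m^*/(c_0n)\}.
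\]
Then
\[
\sup_{\mathfrak M_{\mathbf s}}\E\|(\widehat\rho_n-\rho)X_{n+1}\|^2\le\overline{\mathfrak c}\,\frac{m^*}n .
\]
With $c_\eta=2+2/\eta$, one may take $\overline{\mathfrak c}=(4+K)(c_\eta^2+4\lambda_{m^*}^2/\lambda_{m^*+1}^2)$ for $\alpha^*$, and $\overline{\mathfrak c}=(4+K)(c_\eta^2+4+2\tau(1))$ for $\alpha^\circ$.
\end{theorem}

\begin{remark}\label{rem-minimax}
This is Theorem 16 of \cite{MR} without its restrictions $\mathbf s>2$ and $\eta\ge3/(\mathbf s-2)$. The condition $m^*\le c_0n\lambda_{m^*}$ is also in force there, with $c_0=1$, and it is automatic when $\lambda_N\tau(N)\le c_0$ for all $N$. The ratio $\lambda_{m^*}/\lambda_{m^*+1}$ is bounded for polynomial and exponential decay, hence in all the examples of \cite[Corollary 12]{MR}. It does not appear in the constant stated there, but it cannot be omitted for the choice $\alpha^*$ (Section \ref{sec-ex}). The choice $\alpha^\circ$ attains the rate whatever the gaps between eigenvalues.
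\end{remark}

\section{Conclusion and Perspectives}

With four moments, the prediction risk of the ridge estimator is at most $(1+o(1))(\Vn+\Bn)$ once $n/d^2$ dominates a power of $\log(n+\lambda_1/\alpha)$. The dependence in time therefore affects only lower-order terms of this bound. We have not tried to optimize the powers in (\ref{ell}), and the choice of $\alpha$ from the data is not addressed.

\section{Proofs}

Section \ref{sec-low} proves the lower bound and Section \ref{sec-up} the upper bounds. The latter uses two lemmas, which are proved in the Appendix.

\subsection{Lower bound}\label{sec-low}

\textbf{Proof of Theorem \ref{th-low}.} Write $m=m^*$ and $\HH_m=\operatorname{span}(e_1,\dots,e_m)$.

\medskip\noindent\textbf{Step 1: test models.}
For $\theta\in\{-1,1\}^m$ put
\[
\rho_\theta=\rho_0+\sum_{p\le m}\theta_pu_p\,e_1\otimes e_p,\qquad
u_p=\Big(\frac{t\lambda_1}{n\lambda_p}\Big)^{1/2},\qquad
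\rho_0=\sum_{p\le m}v_p\,e_p\otimes e_p,
\]
where the numbers $v_p\in[0,1/4]$ are chosen in Step 3. Set
\[
A_\theta=C^{-1/2}\rho_\theta C^{1/2}=\rho_0+\sqrt{t/n}\,\sum_{p\le m}\theta_p\,e_1\otimes e_p .
\]
Since $m\le n\lambda_m\le n$, both $\rho_\theta$ and $A_\theta$ have norm at most $1/4+\sqrt t\le1/2$. Take Gaussian innovations with covariance
\[
C_\varepsilon=C-\rho_\theta C\rho_\theta^*=C^{1/2}(\II-A_\theta A_\theta^*)C^{1/2}\succeq\tfrac34C .
\]
By (\ref{cov}) the stationary covariance is $C$ for every $\theta$. Left-regularity holds because $\rho_\theta$ maps into $\HH_m$, and $C_\varepsilon$ is a bijection of $\HH_m$. Let $\PP_\theta$ be the law of $(X_0,\dots,X_n)$.

\medskip\noindent\textbf{Step 2: testing the signs.}
The part of the sample orthogonal to $\HH_m$ is independent of the rest, and its law is free of $\theta$. The part in $\HH_m$, multiplied by $C^{-1/2}$, is a stationary Markov chain with marginal $\mathcal N(0,I_m)$. Two consecutive states have covariance
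\[
\Sigma_\theta=\begin{pmatrix}I_m&A_\theta^*\\A_\theta&I_m\end{pmatrix}\succeq\tfrac12I_{2m}.
\]
If $\theta$ and $\theta'$ differ in one sign, the chain rule and (\ref{KL}) give
\[
\KL(\PP_\theta\|\PP_{\theta'})=n\,\KL\big(\mathcal N(0,\Sigma_\theta)\,\|\,\mathcal N(0,\Sigma_{\theta'})\big)
\le2n\|\Sigma_\theta-\Sigma_{\theta'}\|_2^2=16t\le\tfrac12 .
\]
By Pinsker's inequality, the two error probabilities of any test between them sum to at least $1/2$.

Let $\widehat\theta_p\in\{-1,1\}$ be the sign of $\langle(\widehat\rho-\rho_0)e_p,e_1\rangle$. As $\varepsilon_{n+1}$ is centered and independent of the sample,
\[
\E_\theta\|(\widehat\rho-\rho_\theta)X_{n+1}\|^2
\ge\E_\theta\|(\widehat\rho-\rho_\theta)\varepsilon_{n+1}\|^2
\ge\frac34\sum_{p\le m}\lambda_p\E_\theta\|(\widehat\rho-\rho_\theta)e_p\|^2
\ge\frac{3t\lambda_1}{4n}\sum_{p\le m}\PP_\theta(\widehat\theta_p\ne\theta_p).
\]
Averaged over $\theta$, each of the last probabilities is at least $1/4$. This gives the stated bound.

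\medskip\noindent\textbf{Step 3: regularity.}
It remains to check (\ref{Stau}), and (\ref{mono}) in case (ii). As $\rho_\theta e_p=0$ for $p>m$ and $\tau$ is non-decreasing, only $N\le m$ matters.

In case (i) take $\rho_0=0$. Then $\|\rho_\theta\|_2^2\le m/(n\lambda_m)\le\lambda_m\tau(m)\le\lambda_N\tau(N)$, which implies (\ref{Stau}).

In case (ii) let $w=m^{1+\beta}u_m^2$. Then $w\le tm^\beta\lambda_m\tau(m)\le tN^\beta\lambda_N\tau(N)$, and $N=1$ gives $w\le1/64$. Take $v_1=2\sqrt w$ and $v_p=(wp^{-1-\beta}-u_p^2)^{1/2}$ for $2\le p\le m$. These lie in $[0,1/4]$ because $u_p\le u_m$. Now $\|\rho_\theta e_1\|^2\in[w,9w]$ and $\|\rho_\theta e_p\|^2=wp^{-1-\beta}$ for $2\le p\le m$, so (\ref{mono}) holds. Since $p^{1+\beta}\lambda_p$ is non-increasing, the left-hand sides of (\ref{Stau}) are at most $9w/(N^\beta\lambda_N)$ and $w/(\beta N^\beta\lambda_N)$. Both are at most $\tau(N)$. \done

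\subsection{General and minimax upper bound}\label{sec-up}

Put $W=(C+\alpha\II)^{-1/2}$, $Z_k=WX_k$ and
\[
S=\alpha W^2+\frac1n\sum_{k=1}^{n-1}Z_k\otimes Z_k,\qquad
T=-\alpha\rho W+\frac1n\sum_{k=1}^{n-1}\varepsilon_{k+1}\otimes Z_k .
\]
Thus $S=W(C_n+\alpha\II)W\succeq\alpha W^2$ and $T=(D_n-\rho C_n-\alpha\rho)W$, so that
\begin{equation}\label{error}
(\widehat\rho_n-\rho)X_{n+1}=TS^{-1}Z_{n+1},\qquad\|S^{-1}\|_\infty\le1+\lambda_1/\alpha\le M .
\end{equation}
Write $r=(\Vn+\Bn)^{1/2}$ and $\kappa=(\xi_2d^2)^{1/4}$. We have $\kappa^2\ge d\ge1/2$ because $\alpha\le\lambda_1$. The first condition in (\ref{ell}) reads $\kappa\ell^2\le n^{1/4}$.

\begin{lemma}\label{lem-mom}
Under $\|\rho\|_\infty\le a_1$ and $\mathbf A_2(2)$, we have $\|Z_k\|_{L^4}\le\kappa$. For a finite set $J$ of indices, $U_J=\frac1n\sum_{k\in J}\varepsilon_{k+1}\otimes Z_k$ is centered, $\|U_J\|_{L^2}^2=|J|\Vn/n$ and $\|U_J\|_{L^4}\le\frac45\mu\|U_J\|_{L^2}$.
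\end{lemma}

\noindent\textbf{Proof of Proposition \ref{prop-main}.}
Define $S'$ and $T'$ like $S$ and $T$, with the sums stopped at $k=n-\ell$, and set $S''=S-S'\succeq0$ and $T''=T-T'$. Since $\|\alpha\rho W\|_2^2=\Bn$ and $\mu\ge5$, Lemma \ref{lem-mom} gives
\begin{equation}\label{mom}
\|T'\|_{L^2}\le r,\qquad
\|T\|_{L^4},\|T'\|_{L^4}\le\mu r,\qquad
\|T''\|_{L^4}\le\mu r\sqrt{\ell/n},\qquad
\|S''\|_{L^2}\le\kappa^2\ell/n .
\end{equation}
The truncated process is
\[
Y_k=W\sum_{j=0}^{\ell-1}\rho^j\varepsilon_{k-j}=\E(Z_k\mid\varepsilon_{k-\ell+1},\dots,\varepsilon_k).
\]
We have $Z_k-Y_k=W\rho^\ell W^{-1}Z_{k-\ell}$ and $\|W\rho^\ell W^{-1}\|_\infty\le\sqrt M a_1^\ell$. Together with Jensen's inequality, this yields
\begin{equation}\label{trunc}
\|Z_k-Y_k\|_{L^4}\le\kappa M^{-11/2},\qquad\|Y_k\|_{L^4}\le\kappa,\qquad\E(Y_k\otimes Y_k)\preceq WCW\preceq\II .
\end{equation}

\begin{lemma}\label{lem-block}
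Under the assumptions of Proposition \ref{prop-main}, the event $\mathcal E=\{S'\succeq(1-4/\ell)\II\}$ satisfies $\PP(\overline{\mathcal E})\le M^{-5}$.
\end{lemma}

Let $Y=Y_{n+1}$. It is independent of $(S',T')$, and hence of $\mathcal E$, because this pair involves only the innovations up to time $n+1-\ell$. Split the error as
\begin{equation}\label{split}
TS^{-1}Z_{n+1}=TS^{-1}Y1_{\mathcal E}+TS^{-1}\big(Z_{n+1}-Y+Y1_{\overline{\mathcal E}}\big).
\end{equation}

\paragraph{Main term.}
On $\mathcal E$ the positive operators $S'^{-1}$ and $S^{-1}$ have norm at most $1+8/\ell\le2$. Their difference equals $S'^{-1}S''S^{-1}$, so its norm is at most $\min\{2,4\|S''\|_2\}\le3\|S''\|_2^{1/2}$. Hence, on $\mathcal E$,
\[
\|TS^{-1}Y\|\le\|T'S'^{-1}Y\|+2\|T''\|_2\|Y\|+3\|T'\|_2\|Y\|\,\|S''\|_2^{1/2}.
\]
For the first term, condition on $(S',T')$ and use $\E(Y\otimes Y)\preceq\II$:
\[
\|T'S'^{-1}Y1_{\mathcal E}\|_{L^2}\le\|T'S'^{-1}1_{\mathcal E}\|_{L^2}\le(1+8/\ell)\,r .
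\]
By the Cauchy--Schwarz inequality, the independence of $T'$ and $Y$, and (\ref{mom}), the other two have total $L^2$ norm at most
\[
2\|T''\|_{L^4}\|Y\|_{L^4}+3\|T'\|_{L^4}\|Y\|_{L^4}\|S''\|_{L^2}^{1/2}
\le\mu r(2\kappa+3\kappa^2)\sqrt{\ell/n}\le6\mu r\ell^{-7/2}\le\mu r/\ell^2 .
\]

\paragraph{Residual term.}
By independence and Lemma \ref{lem-block}, $\|Y1_{\overline{\mathcal E}}\|_{L^4}\le\kappa M^{-5/4}$. By (\ref{error}), (\ref{trunc}) and the Cauchy--Schwarz inequality, the last term of (\ref{split}) has $L^2$ norm at most
\[
M\|T\|_{L^4}\,\kappa\,(M^{-11/2}+M^{-5/4})\le2\mu r\kappa n^{-1/4}\le2\mu r/\ell^2 .
\]
Altogether $\|TS^{-1}Z_{n+1}\|_{L^2}\le(1+8/\ell+3\mu/\ell^2)\,r\le(1+2\mu/\ell)\,r$, since $\mu\ge5$ and $\ell\ge8$. \done

\noindent\textbf{Proof of Theorem \ref{th-up}.}
Assumption $\mathbf A_3$ gives
\begin{equation}\label{decay}
\lambda_k\le k^{-1-\eta},\qquad\sum_{p>k}\lambda_p\le\lambda_k\sum_{p>k}(k/p)^{1+\eta}\le k\lambda_k/\eta .
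\end{equation}
With $c_\eta=2+2/\eta$, the hypotheses on $\alpha$ and $m$ therefore imply
\[
d\le(m+1)(1+1/\eta)\le c_\eta m,\qquad m\le(c_0n)^{1/(2+\eta)},\qquad M\le2c_0n .
\]
Let $\ell_n=\lceil\max\{2\mu,\,6\log(2c_0n)/\log(1/a_1)\}\rceil$. As $2/(2+\eta)<1$, there is a least $n_0$ such that
\[
\xi_2c_\eta^2(c_0n)^{2/(2+\eta)}\ell_n^8\le n\qquad\text{for all }n\ge n_0 .
\]
For $n\ge n_0$, Proposition \ref{prop-main} with $\ell=\ell_n$ bounds the risk by $4r^2$. For $n<n_0$, (\ref{error}) and Lemma \ref{lem-mom} bound it by $(M\mu\kappa r)^2\le Kr^2/n$, where $K=4c_0^3c_\eta\mu^2\xi_2^{1/2}n_0^4$. This proves the first inequality. Since $\sigma_\varepsilon^2\le\tr C\le c_\eta$, we also have
\begin{equation}\label{VB}
\Vn\le c_\eta^2\,m/n,\qquad\Bn\le\alpha\|\rho\|_2^2\le2\alpha\tau(1).
\end{equation}
The second inequality follows with $K'=K(c_0c_\eta^2+2\tau(1))$. \done

\noindent\textbf{Proof of Theorem \ref{th-minimax}.}
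Both choices of $\alpha$ satisfy the hypotheses of Theorem \ref{th-up} with $m=m^*$, and (\ref{VB}) bounds $\Vn$. The maximality of $m$ gives $\lambda_{m+1}^2\tau(m+1)<(m+1)/n$. Using (\ref{Stau}) with $N=m+1$ and $\alpha\ge\lambda_{m+1}$, we get
\[
\Bn\le2\alpha^2\tau(m+1)\le4\Big(\frac{\alpha}{\lambda_{m+1}}\Big)^2\frac mn .
\]
This settles $\alpha=\lambda_m$ and $\alpha=\lambda_{m+1}$. If $\alpha=m/(c_0n)$, then (\ref{VB}) gives $\Bn\le2\tau(1)m/n$. \done

\begin{remark}
The upper bounds use $\mathbf A_3$ only through (\ref{decay}). For the regularly or rapidly varying eigenvalues of \cite[Remark 8]{MR}, the same two estimates hold up to constant factors and with a smaller exponent \cite[Chapters 1--2]{BGT}. Theorems \ref{th-up} and \ref{th-minimax} thus hold in that setting with other constants.
\end{remark}

\section{Appendix}

\subsection{Moment and concentration inequalities}

\textbf{Proof of Lemma \ref{lem-mom}.}
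Minkowski's inequality in $L^2$, applied to $\|Z_k\|^2=\sum_p\langle X_k,e_p\rangle^2/(\lambda_p+\alpha)$, gives $\|Z_k\|_{L^4}^2\le\xi_2^{1/2}d=\kappa^2$. Likewise $\|X_k\|_{L^4}^2\le\xi_2^{1/2}\tr C$. By (\ref{cov}), $\tr C\le\sigma_\varepsilon^2/(1-a_1^2)$, and $\varepsilon_1=X_1-\rho X_0$ then gives $\|\varepsilon_1\|_{L^4}^2\le4\xi_2^{1/2}\sigma_\varepsilon^2/(1-a_1^2)$.

The terms $\varepsilon_{k+1}\otimes Z_k$ are martingale differences in $\mathcal S_2$, with $L^q$ norm $\|\varepsilon_1\|_{L^q}\|Z_1\|_{L^q}$ by independence. Their orthogonality gives the formula for $\|U_J\|_{L^2}$. For the fourth moment, let $A,D$ be Hilbert-valued with $\E(D\mid A)=0$, and put $x=\|A\|_{L^4}$, $y=\|D\|_{L^4}$. In the square of $\|A\|^2+2\langle A,D\rangle+\|D\|^2$, the term $4\|A\|^2\langle A,D\rangle$ has mean zero. So
\[
\E\|A+D\|^4\le x^4+6x^2y^2+4xy^3+y^4\le(x^2+4y^2)^2 .
\]
By induction, $\|U_J\|_{L^4}^2\le4|J|n^{-2}\|\varepsilon_1\|_{L^4}^2\kappa^2\le(4\mu/5)^2|J|\Vn/n$. \done

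\noindent\textbf{Proof of Lemma \ref{lem-block}.}
Let $q=\lfloor n/\ell^2\rfloor$ and $b=q-\ell$. Since $n\ge\ell^8/4\ge2\ell^4$, we have $(1-1/\ell)n\le b\ell^2\le n$. For $1\le j\le\ell^2$ define
\[
J_j=\{(j-1)q+1,\dots,jq-\ell\},\qquad
S_j=\alpha W^2+\frac1b\sum_{k\in J_j}Z_k\otimes Z_k,\qquad
F_j=\frac1b\sum_{k\in J_j}\big(Y_k\otimes Y_k-\E(Y_k\otimes Y_k)\big).
\]
The blocks $J_j$ are disjoint subsets of $\{1,\dots,n-\ell\}$ of size $b$. Hence $S_j\succeq0$, $\E S_j=\II$ and $S'\succeq\frac bn\sum_jS_j$. The gaps between the blocks make the $F_j$ independent.

Terms of $F_j$ whose indices differ by $\ell$ or more are independent, so
\[
\E\|F_j\|_2^2\le2\ell\kappa^4/b\le4\ell^3\kappa^4/n\le4\ell^{-5}.
\]
Call block $j$ bad if $\|F_j\|_2>1/\ell$. This has probability at most $4\ell^{-3}$. The probability of $\ell$ or more bad blocks is therefore at most
\[
\binom{\ell^2}{\ell}(4\ell^{-3})^\ell\le(4/\ell)^\ell\le a_1^\ell\le M^{-5}/2 .
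\]

Next, $S_j-\II-F_j$ is the centered average of $Z_k\otimes Z_k-Y_k\otimes Y_k$ over $J_j$. By (\ref{trunc}), $\E\|S_j-\II-F_j\|_2\le4\kappa^2M^{-11/2}$. The probability that this norm exceeds $1/\ell$ for some $j$ is at most $4\ell^3\kappa^2M^{-11/2}\le M^{-5}/2$, because $\kappa^2\ell^4\le\sqrt M$.

Outside these two events, at least $\ell^2-\ell$ blocks satisfy $S_j\succeq(1-2/\ell)\II$. Discarding the others gives
\[
S'\succeq\frac bn(\ell^2-\ell)\Big(1-\frac2\ell\Big)\II\succeq\Big(1-\frac1\ell\Big)^2\Big(1-\frac2\ell\Big)\II\succeq\Big(1-\frac4\ell\Big)\II ,
\]
which is the event $\mathcal E$. \done

\begin{remark}
Lemma \ref{lem-block} takes the place of the two-sided bound $\|S-\II\|_{L^p}^2=O(m/n)$, $p>2$, of \cite[Proposition 33]{MR}. That bound does not hold in Hilbert--Schmidt norm. For $\rho=0$, Gaussian noise and $\alpha=\lambda_m$, a direct computation gives $\|S-\II\|_{L^2}^2\ge(n-1)d^2/n^2$ with $d\ge m/2$.
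\end{remark}

\subsection{Two examples}\label{sec-ex}

These examples justify the corrections in Remarks \ref{rem-low} and \ref{rem-minimax}. They play no part in the proofs.

\paragraph{The lower bound needs a condition on $\tau$.}
Fix $m$ and $n\ge m/\lambda_m$. Let $\tau(N)=N/(n\lambda_N^2)$ for $N\le m$ and $\tau(N)=\tau(m)$ for $N>m$. Then $\tau$ is non-decreasing, $\lambda_N^2\tau(N)/N$ is non-increasing with limit zero, and $m^*=m$. Yet the estimator $\widehat\rho=0$ has risk at most $\lambda_1\|\rho\|_2^2\le2\lambda_1^2\tau(1)=2/n$ on $\mathbf S(\tau)$. As $m$ is arbitrary, no lower bound of order $m^*/n$ holds for all such $\tau$.

\paragraph{The constant for $\alpha^*$ must depend on the eigenvalue gaps.}
Take $\tau=1$, $\rho=\frac12e_1\otimes e_1$, $\lambda_k=k^{-5}$ for $k\le4$ and $\lambda_k=k^{-5}/n$ for $k\ge5$. Let the noise be Gaussian with covariance $C-\frac14e_1\otimes e_1$. The assumptions hold with constants free of $n$. For $n\ge4^{11}$ we have $m^*=4$ and $\alpha^*=4^{-5}$. The first four coordinates form an ergodic process that does not depend on $n$, and the others have total variance at most $1/n$. Hence $C_n\to C_\infty=\sum_{k\le4}k^{-5}e_k\otimes e_k$ and $D_n\to\rho C_\infty$ in probability, so $\widehat\rho_ne_1\to\rho e_1/(1+\alpha^*)$ in probability. The risk is at least $\frac34\E\|(\widehat\rho_n-\rho)e_1\|^2$, which stays away from zero although $m^*/n\to0$.

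\begin{thebibliography}{99}

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{Bosq} D.~Bosq. \emph{Linear Processes in Function Spaces}. Springer, 2000.

\bibitem{CP} A.~Caponera and V.~M. Panaretos. On the rate of convergence for the autocorrelation operator in functional autoregression. arXiv:2202.09287, 2022.

\bibitem{DV} C.~Durastanti and A.~Vidotto. Ridge regularization for spherical functional autoregressions. arXiv:2612.30812, 2026.

\bibitem{HK} S.~H\"ormann and P.~Kokoszka. Weakly dependent functional data. \emph{Ann. Statist.} 38 (2010), 1845--1884.

\bibitem{IW} C.-K. Ing and C.-Z. Wei. On same-realization prediction in an infinite-order autoregressive process. \emph{J. Multivariate Anal.} 85 (2003), 130--155.

\bibitem{KVR} O.~Kachaiev, S.~Villa and L.~Rosasco. Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399, 2026.

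\bibitem{KM} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. arXiv:1312.3580, 2013.

\bibitem{MR} A.~Mas and A.~Roche. Minimax prediction in the Functional Autoregressive Model. arXiv:2607.04823, 2026.

\bibitem{Me} S.~Mendelson. Extending the scope of the small-ball method. arXiv:1709.00843, 2017.

\bibitem{MoR} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

\bibitem{Ol} R.~I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

\bibitem{Ts} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Zhao} Y.~Zhao. Functional autoregression without truncation: a continuous-regularization approach. arXiv:2604.25205, 2026.

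\end{thebibliography}

\end{document}
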